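# Label Differential Privacy and the Sample Cost of Repeated Training Data Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Label differential privacy with conditional features allows a local mechanism to protect a label with the help of a synthetic feature generator. We study what remains of this advantage when the same mechanism is run $t$ times on the same example with independent randomness. We consider binary labels, finite feature spaces, noninteractive learning, Rényi order $\alpha\ge2$ and privacy parameter $\varepsilon\le1$. Privacy must hold for every distribution within Rényi divergence $\Delta\ge\log4$ of the generator, and sample sizes are worst-case over generators. For fixed $\varepsilon$, $\Delta$ and accuracy, we first show that any class $H$ learnable from $n$ users under $t\ge2$ releases is learnable from $\tilde O(n^{t/(t-1)}\log|H|)$ users under ordinary local differential privacy, with a constant factor more excess error. We then give a mechanism showing that this exponent is optimal for every fixed $t$ and finite $\alpha$. In particular, learning parities on $d$ bits takes $\Theta(d\,2^{d(1-1/t)})$ users, which is linear in $d$ for one release and exponential for two. Finally, we prove corresponding results for pure and approximate privacy.

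## 1. Introduction

We consider users whose training examples are shared more than once. Each user passes a labeled example through a local mechanism, and a learner fits a model to the outputs. Only the label is sensitive, but the features may predict it, so they cannot simply be published.

Busa-Fekete et al. (2023) addressed this difficulty by defining *label differential privacy with conditional features*, in which the features are drawn from a distribution that depends on the label. They also gave a mechanism, double randomized response, that mixes real features with synthetic ones. It is private whenever the true conditional distributions are close to the synthetic ones in Rényi divergence. Its guarantee does not depend on the size of the feature space, whereas protecting the entire example can make learning exponentially more expensive in the dimension (Kasiviswanathan et al., 2011).

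This guarantee covers a single release. Suppose that two hospitals hold the same X-ray, and that each contributes it to a competition using the same published mechanism. A synthetic image will almost never appear in both datasets, so an attacker who sees an image twice knows that it is real. A better mechanism might try to disguise such coincidences. *We ask how useful one release can be if several releases together must still protect the label.*

**Our contributions.** We keep the privacy definition and the realism assumption of Busa-Fekete et al. (2023), and require privacy for $t$ independent runs of the mechanism. The learner sees one run per user. Our results are for binary labels, a finite feature space, Rényi order $\alpha\ge2$, realism parameter $\Delta\ge\log4$ and, except where noted, $\varepsilon\le1$. Sample complexities are worst-case over generators.

- We show that a mechanism that protects the label for $t$ releases must also partly protect the features. At finite $\alpha$, one release can reveal only about a $1/t$ fraction of their surprisal (Theorem 5.2).
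- We prove that for *every* class and every $t\ge2$, the sample complexity is at least the $(1-1/t)$-th power of the sample complexity under local differential privacy. This holds up to logarithms, a constant factor in the excess error, and factors depending on $\varepsilon$, $\Delta$ and the accuracy. For pure privacy the exponent is $1$ (Theorem 6.1).
- We give a mechanism that attains the exponent for every fixed $t$ and finite $\alpha$. On $N\ge e^\Delta$ feature values it multiplies the usual non-private sample bound by $O(N^{1-1/t}e^{\Delta/t})$. For parities, and for the class of all classifiers, no mechanism improves on this by more than a factor depending on $\alpha$, $\varepsilon$ and $t$ (Theorems 7.1 and 7.2).
- We show that approximate privacy does not remove the cost. For the same two classes, with bounded density ratios, $\delta\ge1/N$ and the other privacy parameters fixed, the factor is $\tilde\Theta(1/\sqrt\delta)$ for any fixed $t\ge2$ (Theorem 7.3).

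## 2. Related Work

Label differential privacy with conditional features is a local instance of Pufferfish privacy (Kifer and Machanavajjhala, 2014) in its Rényi form (Pierquin et al., 2023). Requiring it over a ball of distributions is a version of robust local differential privacy (Lopuhaä-Zwakenberg and Goseling, 2021).

It is known that such definitions need not compose, and attacks that intersect independent releases go back to Ganta et al. (2008). The closest work to ours is by Bai et al. (2026). They exhibit mechanisms that leak nothing in one run and can reveal their input in two. They also show that linear composition of pure Pufferfish privacy forces inequalities resembling differential privacy, by letting the number of runs tend to infinity. In the central model, Blanc et al. (2025) derive an equivalence with differential privacy from axioms that include composition. We assume privacy only for a fixed number of runs, as few as two, and determine the resulting exponent in the sample complexity. We know of no earlier bound of this kind.

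Our reduction uses the duality method behind the characterizations of noninteractive local privacy by Edmonds et al. (2020, 2022), including their two-point argument, and of statistical query complexity by Feldman (2017). The additional step is to move a hard instance to a generator with small support, using a theorem of Rudelson and Vershynin (2007). Our information bounds are converted to learning bounds by $\chi^2$ contraction (Duchi et al., 2018; Acharya et al., 2020). Hiding a value among dummies was studied by Kawamoto and Murakami (2019), and Poisson dummies are used in the shuffle model (Ghazi et al., 2020).

## 3. Preliminaries

The feature space $\mathcal X$ has $N<\infty$ points, and $\mathcal Y=\{-1,+1\}$. A data distribution $P$ on $\mathcal X\times\mathcal Y$ gives both labels positive probability, and $P_y$ is its conditional distribution on features given label $y$. A *generator* is a pair $\hat P=(\hat P_{-},\hat P_{+})$ of distributions on $\mathcal X$. A *class* $H$ is a set of at least two classifiers $\mathcal X\to\mathcal Y$, and $\mathrm{err}_P(h)=P(h(x)\ne y)$.

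For a distribution $Q$ we write $\langle f,g\rangle_Q=\mathrm E_Q[fg]$, and $\|f\|_{p,Q}$ for the $L^p(Q)$ norm. Unmarked norms are Euclidean or spectral. Logarithms are natural, and $c,C$ are positive absolute constants whose values may change.

Let $r=\alpha/(\alpha-1)$, with $r=1$ when $\alpha=\infty$. The Rényi divergence is $D_\alpha(\mu\|\nu)=r\log\|d\mu/d\nu\|_{\alpha,\nu}$, and it is infinite if the density does not exist. It is nondecreasing in $\alpha$. By the duality of $L^\alpha$ and $L^r$,

$$e^{D_\alpha(\mu\|\nu)/r}=\sup_{\varphi}\frac{\mathrm E_\mu[\varphi]}{\|\varphi\|_{r,\nu}},\tag{1}$$

where $\varphi$ ranges over bounded positive functions.

**Standing assumptions.** Throughout, $\alpha\in[2,\infty]$, $\Delta\ge\log4$ and $\gamma\in(0,1/8]$. We set $K=e^\Delta$, so that $K^{1/r}\ge2$. Unless stated otherwise, $\varepsilon\in(0,1]$.

## 4. Privacy Definitions

A mechanism $M$ maps a labeled example to a random output in an arbitrary measurable space. We write $\mu_{x,y}$ for the law of $M(x,y)$. The mechanism is *$\varepsilon$-locally differentially private* ($\varepsilon$-LDP) if $\mu_{x,y}\le e^\varepsilon\mu_{x',y'}$ for all pairs of examples.

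**Definition 4.1** (Label differential privacy with conditional features; Busa-Fekete et al., 2023)**.** $M$ is *$(\alpha,\varepsilon,P)$-label Rényi differentially private* if for both labels $y$,

$$D_\alpha\Big(\sum_xP_y(x)\mu_{x,y}\,\Big\|\,\sum_xP_{-y}(x)\mu_{x,-y}\Big)\le\varepsilon.$$

**Definition 4.2** (Realism)**.** $P$ is *realistic* for $\hat P$ if $D_\alpha(P_y\|\hat P_y)\le\Delta$ for both labels $y$.

This is the hypothesis under which double randomized response is private (Busa-Fekete et al., 2023, Theorem 7.1).

**Definition 4.3** (Privacy for $t$ releases)**.** Let $M^{(t)}(x,y)$ consist of $t$ independent runs of $M$ on $(x,y)$. Given $\hat P$, we call $M$ *private for $t$ releases* if $M^{(t)}$ is $(\alpha,\varepsilon,P)$-label Rényi differentially private for every realistic $P$.

The case $\alpha=\infty$ is *pure* privacy. It says that each event has probability at most $e^\varepsilon$ times larger under one label than under the other. If an additive $\delta$ is allowed in this inequality, we call $M$ *$\delta$-approximately private for $t$ releases*. In both of these cases realism is measured by $D_\infty$.

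Privacy for $t$ releases implies privacy for fewer. The definition models curators who do not coordinate. A single curator could store one output and reuse it (Erlingsson et al., 2014), and our lower bounds do not apply to that strategy.

**Definition 4.4** (Sample complexity)**.** A mechanism *learns $H$ from $n$ users* if some learner has the following property for every realistic $P$. Given one output of the mechanism for each of $n$ i.i.d. examples from $P$, it returns a classifier $g$, not necessarily in $H$, such that

$$\mathrm{err}_P(g)\le\min_{h\in H}\mathrm{err}_P(h)+\gamma$$

with probability at least $2/3$.

Let $n_t(H,\gamma)$ be the least $n$ such that, for every generator, some mechanism that is private for $t$ releases learns $H$ from $n$ users. Define $n_{t,\delta}$ and $n_{\mathrm{LDP}}$ in the same way for $\delta$-approximately private and $\varepsilon$-LDP mechanisms.

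In all three cases the mechanism and the learner know the generator.

## 5. Quantifying Leakage about the Features

We start with the attack from the introduction, which is a variant of Example 4.1 of Bai et al. (2026).

**Example 5.1.** Double randomized response keeps the true features with probability $1-\lambda$, and otherwise samples synthetic features for a uniformly random label. Let $P_+=\hat P_+$ and $P_-=\hat P_-$ be uniform on complementary halves of $\mathcal X$. Consider the event that two releases show the same point of the positive half. It has probability at least $(1-\lambda)^2$ under label $+1$ and at most $1/N$ under label $-1$. By (1), the privacy loss of two releases is at least $\log N+4\log(1-\lambda)$.

The next theorem applies to all mechanisms. Let

$$q_y=\sum_x\hat P_y(x)\mu_{x,y},\qquad s_{x,y}=\min\{1,K\hat P_y(x)\}.$$

**Theorem 5.2.** *Let $\alpha<\infty$ and let $\varepsilon>0$ be arbitrary. If $M$ is private for $t$ releases, then whenever $\hat P_y(x)>0$,*

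$$D_\alpha(\mu_{x,y}\|q_{-y})\le\log2+\frac1t\Big(\varepsilon+\log\frac4{s_{x,y}}\Big).$$

The left side concerns one fixed example, with no averaging over its features. The proof uses realism in two ways. Under one label, the true distribution may put extra mass on $x$. Under the other, it may omit the features that are most easily confused with $x$, up to half of the generator's mass.

For learning bounds we need an average measure of leakage. Suppose that $\hat P_+=\hat P_-=Q$. Let $\bar q=(q_++q_-)/2$, and for $x$ in the support of $Q$ let $\ell_{x,y}=d\mu_{x,y}/d\bar q$. Define

$$\mathcal I(M)=\frac12\sum_{x,y}Q(x)\int\ell_{x,y}^2\,d\bar q .$$

If $Q$ is uniform on $k$ points, then publishing the example gives $\mathcal I=2k$. An $\varepsilon$-LDP mechanism has $\mathcal I\le e^\varepsilon$.

**Theorem 5.3.** *Let $\hat P_+=\hat P_-=Q$.*

*(a) If $\alpha<\infty$, $M$ is private for $t$ releases, and each point in the support of $Q$ has mass at least $1/k$, then $\mathcal I(M)\le16\,(e^\varepsilon\max\{1,k/K\})^{1/t}$. This holds for every $\varepsilon>0$.*

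*(b) If $\alpha=\infty$ and $M$ is private for two releases, then $\mathcal I(M)\le8e^\varepsilon$.*

*(c) If $Q$ is uniform on $k$ points, $1/k\le\delta\le1/2$, and $M$ is $\delta$-approximately private for two releases, then $\mathcal I(M)\le Ck\sqrt\delta\log(1/\delta)$.*

## 6. Reducing to Local Differential Privacy

Theorem 5.3(a) weakens as the support of the generator grows. Our main result has no dependence on the size of the feature space.

**Theorem 6.1.** *Let $t\ge2$, let $H$ be any class, and let $\bar n=n_t(H,\gamma)+\gamma^{-2}$. If $\alpha<\infty$, then*

$$n_{\mathrm{LDP}}(H,C\gamma)\le\frac{CK\log|H|}{\varepsilon^2\gamma^2}\cdot\bar n^{\,t/(t-1)}\log(K\bar n).$$

*If $\alpha=\infty$, the same bound holds with $\bar n$ in place of $\bar n^{\,t/(t-1)}\log(K\bar n)$.*

Fix $\varepsilon$, $\Delta$ and $\gamma$, and disregard logarithms and the constant loss in accuracy. Then with two releases, protecting only the label can at best replace the LDP sample complexity by its square root. With three releases the best possible exponent is $2/3$. Under pure privacy the advantage is gone at the second release.

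The proof begins with a dichotomy. Either the errors of all classifiers can be estimated from one bounded feature map, which gives an LDP learner, or there is a family of learning problems that behaves like $\Gamma$ orthogonal functions for a large $\Gamma$. In the second case we move that family onto about $\Gamma\log\Gamma$ feature values and take their empirical distribution as the generator. Theorem 5.3 then limits the gain of any mechanism to about $\Gamma^{1/t}$.

This step changes the generator. Theorem 6.1 therefore compares worst cases over generators, and makes no claim about each generator separately.

## 7. Guaranteeing Privacy under Repeated Release

Example 5.1 works because only real features repeat. Mechanism 1 outputs enough synthetic examples that features also repeat by chance, even across all $t$ releases. Its synthetic examples are drawn at rates given by the *$t$-th root* of the generator's probabilities, after scaling and capping.

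---

**Mechanism 1** Tempered synthetic examples

**Given:** Generator $\hat P$; number of releases $t$; inclusion probability $p$.
**Input:** Labeled example $(x,y)$.
**Output:** Multiset $Z$ of labeled examples.

1. For each $(x',y')\in\mathcal X\times\mathcal Y$, independently put $\mathrm{Poisson}(s_{x',y'}^{1/t})$ copies of $(x',y')$ into $Z$.
2. With probability $p$, add one copy of $(x,y)$ to $Z$.
3. Return $Z$.

---

Define

$$\Lambda_t=N^{1-1/t}\min\{N,K\}^{1/t}.$$

**Theorem 7.1.** *Let $\alpha<\infty$ and $t\ge1$. There is a constant $A\ge1$, depending only on $\alpha$, such that for every generator Mechanism 1 with $p=\varepsilon/(4tA)$ is private for $t$ releases. It outputs at most $2\Lambda_t+1$ examples in expectation, and it shows that every class satisfies*

$$n_t(H,\gamma)\le\frac{CA^2t^2}{\varepsilon^2}\cdot\frac{\Lambda_t\log|H|}{\gamma^2}.$$

Unlike double randomized response, Mechanism 1 uses the generator's probabilities and not only its samples. We also do not claim that it satisfies label differential privacy with static features. The next theorem shows that its sample size is optimal in $N$, $\Delta$ and $\gamma$.

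**Theorem 7.2.** *Let $N\ge32$. Let $H$ be either the class of all classifiers on $\mathcal X$, or the class of parities on $\mathcal X=\{0,1\}^d$. For $\alpha<\infty$, $t\ge1$ and every $\varepsilon>0$,*

$$n_t(H,\gamma)\ge c\,e^{-\varepsilon/t}\cdot\frac{\Lambda_t\log|H|}{\gamma^2}.$$

*The bound holds already for the generator that is uniform under both labels.*

For parities, with all parameters but $d$ fixed, these theorems give $n_t=\Theta(d\,2^{d(1-1/t)})$. In comparison $n_{\mathrm{LDP}}=\Theta(d\,2^d)$, a rate that is known from locally private selection (Ullman, 2018) and is included in Theorem 7.3. Hence the exponent $t/(t-1)$ in Theorem 6.1 cannot be reduced for any $t\ge2$ and finite $\alpha$.

Theorem 7.2 also bounds the privacy loss of useful mechanisms. Any mechanism that learns parities from $\mathrm{poly}(d)$ users, for the uniform generator, has two-release loss at least $\log N-O(\log\log N)$ on some realistic distribution. So the loss of order $\log N$ in Example 5.1 cannot be avoided by designing a better mechanism.

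**Theorem 7.3.** *Let $H$ be as in Theorem 7.2. Then $n_{\mathrm{LDP}}(H,\gamma)=\Theta(N\log|H|/\gamma^2)$, with constants depending only on $\varepsilon$. If $\alpha=\infty$, then $n_1(H,\gamma)\le CK^2\log|H|/(\varepsilon\gamma)^2$, while for $t\ge2$ and $1/N\le\delta\le1/2$,*

$$\frac{cN\log|H|}{\gamma^2}\le n_t(H,\gamma)\le\frac{Ct^2N\log|H|}{\varepsilon^2\gamma^2},$$

$$\frac{c\log|H|}{\gamma^2\sqrt\delta\log(1/\delta)}\le n_{t,\delta}(H,\gamma)\le\frac{CtK^2\log|H|}{\varepsilon^2\gamma^2\sqrt\delta}.$$

| Privacy | One release | $t\ge2$ releases |
|---|---|---|
| Rényi, $2\le\alpha<\infty$ | $O(1)$ | $\Theta(N^{1-1/t})$ |
| Pure | $O(1)$ | $\Theta(N)$ |
| Approximate, $1/N\le\delta\le1/2$ | $O(1)$ | $\tilde\Theta(1/\sqrt\delta)$ |

*Table 1.* Sample complexity divided by $\log|H|/\gamma^2$ for the classes in Theorem 7.2, with $\alpha,\varepsilon,\Delta,t$ fixed. Under LDP this ratio is $\Theta(N)$.

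## 8. Conclusion

We have determined the largest worst-case advantage that label privacy with a realistic generator can have over local differential privacy when examples are released independently several times. At finite Rényi orders $\alpha\ge2$, the exponent of the sample complexity can drop from $1$ to $1-1/t$ and no further. Our bounds do not settle the joint dependence on $\varepsilon$ and a growing $t$. They also leave open interactive learning, and stronger realism assumptions that bound the true density from below.

## References

J. Acharya, C. L. Canonne, and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 2020.

J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718, 2026.

G. Blanc, W. Pires, and T. Pitassi. Differential privacy from axioms. Preprint, 2025.

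R. Busa-Fekete, A. Muñoz Medina, U. Syed, and S. Vassilvitskii. Label differential privacy and private training data release. In *ICML*, 2023.

J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 2018.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

A. Edmonds, A. Nikolov, and T. Pitassi. On learning and refutation in noninteractive local differential privacy. In *NeurIPS*, 2022.

Ú. Erlingsson, V. Pihur, and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. In *CCS*, 2014.

V. Feldman. A general characterization of the statistical query complexity. In *COLT*, 2017.

S. R. Ganta, S. P. Kasiviswanathan, and A. Smith. Composition attacks and auxiliary information in data privacy. In *KDD*, 2008.

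B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. In *ICML*, 2020.

S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

Y. Kawamoto and T. Murakami. Local obfuscation mechanisms for hiding probability distributions. In *ESORICS*, 2019.

D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 2014.

M. Lopuhaä-Zwakenberg and J. Goseling. The privacy-utility tradeoff of robust local differential privacy. arXiv:2101.09139, 2021.

C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration. arXiv:2312.13985, 2023.

H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 1970.

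M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *Journal of the ACM*, 2007.

J. Ullman. Tight lower bounds for locally differentially private selection. arXiv:1802.02638, 2018.

## A. Proof of Theorem 5.2

Fix $(x,y)$ and a bounded positive function $\varphi$ on outputs. We construct a realistic $P$ that depends on $\varphi$.

Let $a=s_{x,y}^{1/r}/2$. Let $P_y$ output $x$ with probability $a$, and a sample from $\hat P_y$ otherwise. By the triangle inequality,

$$\|dP_y/d\hat P_y\|_{\alpha,\hat P_y}\le1+a\hat P_y(x)^{-1/r}\le1+K^{1/r}/2\le K^{1/r}.$$

Let $P_{-y}$ be $\hat P_{-y}$ conditioned on

$$S=\{x':\mathrm E_{\mu_{x',-y}}[\varphi^r]\le2\,\mathrm E_{q_{-y}}[\varphi^r]\}.$$

Markov's inequality gives $\hat P_{-y}(S)\ge1/2$, so $D_\alpha(P_{-y}\|\hat P_{-y})\le\log2$. Thus $P$, with uniform labels, is realistic.

Apply (1) to the laws of $t$ releases under the two labels, with test function $\prod_{j\le t}\varphi(z_j)$. The releases are independent given the example, so

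$$a\,(\mathrm E_{\mu_{x,y}}[\varphi])^t\le e^{\varepsilon/r}\,(2\,\mathrm E_{q_{-y}}[\varphi^r])^{t/r}.$$

Taking $t$-th roots,

$$\frac{\mathrm E_{\mu_{x,y}}[\varphi]}{\|\varphi\|_{r,q_{-y}}}\le2^{1/r}\big(e^{\varepsilon/r}/a\big)^{1/t}.$$

This inequality no longer involves $P$, and it holds for every $\varphi$. By (1) again,

$$D_\alpha(\mu_{x,y}\|q_{-y})\le\log2+\frac{\varepsilon+\log a^{-r}}t.$$

Finally, $a^{-r}=2^r/s_{x,y}\le4/s_{x,y}$. □

## B. Proof of Theorem 5.3

**Part (a).** Since $\bar q\ge q_{-y}/2$ and $D_2\le D_\alpha$, Theorem 5.2 gives

$$\int\ell_{x,y}^2\,d\bar q\le2e^{D_2(\mu_{x,y}\|q_{-y})}\le4\,(4e^\varepsilon/s_{x,y})^{1/t}.$$

Now use $1/s_{x,y}\le\max\{1,k/K\}$.

The other two parts follow from one inequality.

**Lemma B.1.** *If $M$ is $\delta$-approximately private for two releases, where $\delta\ge0$, then every event $E$ satisfies*

$$\frac12\sum_{x,y}Q(x)\mu_{x,y}(E)^2\le8e^\varepsilon\bar q(E)^2+\delta.$$

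*Proof.* Fix $y$. Let $P_y=Q$, and let $P_{-y}$ be $Q$ conditioned on $\{x':\mu_{x',-y}(E)\le2q_{-y}(E)\}$. This set has mass at least $1/2$, so $P$ is realistic. Privacy applied to $E\times E$ gives

$$\sum_xQ(x)\mu_{x,y}(E)^2\le4e^\varepsilon q_{-y}(E)^2+\delta.$$

Average over $y$ and use $q_+(E)^2+q_-(E)^2\le4\bar q(E)^2$. □

**Part (b).** Take a finite partition of the output space and discard its $\bar q$-null cells. Lemma B.1 with $\delta=0$ gives

$$\frac12\sum_{x,y}Q(x)\sum_E\frac{\mu_{x,y}(E)^2}{\bar q(E)}\le8e^\varepsilon.$$

There are finitely many densities $\ell_{x,y}$, and each is bounded. We can therefore choose partitions on whose cells all of them vary by arbitrarily little. The left side then tends to $\mathcal I(M)$.

**Part (c).** Let $w$ range over the $2k$ labeled examples, and put $\pi_w=\ell_w/(2k)$, which takes values in $[0,1]$. Then

$$\frac{\mathcal I(M)}{2k}=\frac1{2k}\sum_w\mathrm E_{\mu_w}[\pi_w].\tag{2}$$

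Let $B_0=(22\delta)^{-1/2}$, and fix $B\in\{2,4,8,\dots\}$ with $B\le B_0$. Define

$$E_w=\{1/B<\pi_w\le2/B\},\qquad\rho_w=\mu_w(E_w).$$

Note that $\bar q(E_w)\le B\rho_w/(2k)$. For a set $G$ of examples, apply Lemma B.1 to $\bigcup_{w\in G}E_w$. The Cauchy–Schwarz inequality and $8e^\varepsilon\le22$ give

$$\frac1{2k}\sum_{w\in G}\rho_w^2\le\frac{22B^2|G|}{(2k)^2}\sum_{w\in G}\rho_w^2+\delta.$$

If $|G|\le k/(22B^2)$, it follows that the left side is at most $2\delta$. Since $22B^2\le1/\delta\le k$, the examples can be partitioned into at most $88B^2$ such sets. Hence $\frac1{2k}\sum_w\rho_w^2\le176B^2\delta$, and the events $E_w$ contribute at most

$$\frac2B\cdot\frac1{2k}\sum_w\rho_w\le2\sqrt{176\delta}$$

to (2). There are $O(\log(1/\delta))$ choices of $B$. Every value of $\pi_w$ that they do not cover is at most $2/B_0=O(\sqrt\delta)$. Summing the contributions proves the claim. □

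## C. Proof of Theorem 6.1

### C.1. Tools

A random function $f$ with finitely many possible values is *$\sigma$-spread under $Q$* if $\mathrm E_f\langle f,g\rangle_Q^2\le\sigma\|g\|_{2,Q}^2$ for all $g$. Equivalently, the operator $\mathrm E[f\otimes f]$ on $L^2(Q)$ has norm at most $\sigma$.

**Lemma C.1.** *Let $\hat P_+=\hat P_-=Q$ and $g_z(x)=(\ell_{x,+}(z)-\ell_{x,-}(z))/2$. If $f$ is $\sigma$-spread under $Q$, then*

$$\mathrm E_f\int\langle f,g_z\rangle_Q^2\,d\bar q(z)\le\sigma\,\mathcal I(M)/2.$$

*Proof.* Apply the definition to each $g_z$, and use $g_z(x)^2\le(\ell_{x,+}(z)^2+\ell_{x,-}(z)^2)/4$. □

The next lemma uses a Gaussian version of the mean estimator of Duchi et al. (2018).

**Lemma C.2.** *Let $v(x,y)$ be vectors of norm at most $R$, and let $(a_h)_{h\in H}$ be vectors of norm at most $R'$. There is an $\varepsilon$-LDP mechanism with which, for every $P$, all the values $\langle a_h,\mathrm E_Pv\rangle$ can be estimated to within $\tau$ with probability $2/3$, using $O(1+(RR')^2\log|H|/(\varepsilon\tau)^2)$ users.*

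*Proof.* A user holding $v$ outputs a vector $Z$ whose density with respect to the standard Gaussian is

$$1+\frac{\varepsilon\|v\|}{3R}\,\mathrm{sign}\langle z,v\rangle.$$

This density lies in $[1-\varepsilon/3,1+\varepsilon/3]$, so the mechanism is $\varepsilon$-LDP. The mean of $Z$ is $\frac\varepsilon{3R}\sqrt{2/\pi}\,v$. Thus $\frac{3R}\varepsilon\sqrt{\pi/2}\,\langle a_h,Z\rangle$ is an unbiased estimate. Because the density is bounded by $4/3$, this estimate is sub-Gaussian with parameter $O(RR'/\varepsilon)$. Average over users and take a union bound over $H$. □

**Lemma C.3** (Rudelson and Vershynin, 2007, Theorem 3.1)**.** *Let $Y_1,\dots,Y_k$ be i.i.d. vectors in a Euclidean space, with $\|Y_1\|\le R$ almost surely and $\|\mathrm E Y_1Y_1^\top\|\le1$. If $a=CR\sqrt{\log k/k}<1$, then*

$$\mathrm E\Big\|\frac1k\sum_iY_iY_i^\top-\mathrm EY_1Y_1^\top\Big\|\le a.$$

For a distribution $Q$ and a function $f$ on its support, define

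$$\|f\|_{*,Q}=\max\{\|f\|_{1,Q},\,K^{-1/r}\|f\|_{\alpha,Q}\},\qquad\mathrm{gap}_Q(f)=\max_{h,h'\in H}\langle f,h-h'\rangle_Q.$$

Hölder's inequality, interpolating between exponents $1$ and $\alpha$, gives

$$\|f\|_{2,Q}^2\le K\|f\|_{*,Q}^2.\tag{3}$$

Set $\tau=2000\gamma$, and define the compact set

$$\mathcal F_Q=\{f:\|f\|_{*,Q}\le1,\ \mathrm{gap}_Q(f)\ge\tau\}.$$

### C.2. Spread families are hard to learn

**Lemma C.4.** *Let $t\ge2$ and $\Gamma\ge\gamma^{-2}$. Suppose that, for some $Q$, a random element of $\mathcal F_Q$ is $(1/\Gamma)$-spread under $Q$. Then*

$$n_t(H,\gamma)\ge\begin{cases}c\,\Gamma^{1-1/t}/(\log K\Gamma)^{1/t}&\text{if }\alpha<\infty,\\ c\,\Gamma&\text{if }\alpha=\infty.\end{cases}$$

*Proof.* Let the random function equal $f_\theta$ with probability $w_\theta$.

*Step 1: reducing the support.* Put $\psi(x)=(\sqrt{w_\theta}f_\theta(x))_\theta$. By (3), $\mathrm E_Q\|\psi\|^2\le K$. The matrix $\mathrm E_Q\psi\psi^\top$ has the same nonzero eigenvalues as $\mathrm E[f\otimes f]$, so its norm is at most $1/\Gamma$.

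The function $(1+\|\psi\|^2/K)/2$ has mean at most $1$ under $Q$, so some probability density $u$ with respect to $Q$ dominates it. Then $u\ge1/2$ and $u\ge\|\psi\|/\sqrt K$. Draw

$$k=\lceil C_1K\Gamma\log(K\Gamma)\rceil$$

independent points from $uQ$, where $C_1\ge256$ is a large absolute constant. Let $\tilde Q$ be their empirical distribution, and put $\tilde f_\theta=f_\theta/u$ and $\tilde\psi=\psi/u$.

We have $\|\tilde\psi\|\le\sqrt K$ and $\|\mathrm E_{uQ}\tilde\psi\tilde\psi^\top\|\le2/\Gamma$. Lemma C.3, applied to $\sqrt{\Gamma/2}\,\tilde\psi$, shows that $\|\mathrm E_{\tilde Q}\tilde\psi\tilde\psi^\top\|$ has expectation at most $4/\Gamma$. So with probability at least $2/3$, the random function $\tilde f_\theta$ is $(12/\Gamma)$-spread under $\tilde Q$.

Call $\theta$ *good* if $\|\tilde f_\theta\|_{*,\tilde Q}\le24$ and $\mathrm{gap}_{\tilde Q}(\tilde f_\theta)\ge\tau/2$. For fixed $\theta$, each condition fails with probability at most $1/8$:

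- Over the sample, $\mathrm E\|\tilde f_\theta\|_{1,\tilde Q}\le1$. Also $\mathrm E\|\tilde f_\theta\|_{\alpha,\tilde Q}\le2K^{1/r}$, by Jensen's inequality and $u\ge1/2$. Hence $\mathrm E\|\tilde f_\theta\|_{*,\tilde Q}\le3$, and Markov's inequality applies.
- Let $h,h'$ attain $\mathrm{gap}_Q(f_\theta)$. Then $\langle\tilde f_\theta,h-h'\rangle_{\tilde Q}$ has mean at least $\tau$, and by (3) its variance is at most $8K/k$. Chebyshev's inequality bounds the failure probability by $32K/(k\tau^2)\le1/8$.

By Markov's inequality, with probability at least $1/2$ the good indices have total weight at least $1/2$. Fix a sample for which both this event and the spread bound hold. Condition $\theta$ on being good, and set $F=\tilde f_\theta/24$. Then $F$ is $(1/\Gamma)$-spread under $\tilde Q$, and always

$$\|F\|_{*,\tilde Q}\le1,\qquad\mathrm{gap}_{\tilde Q}(F)\ge\tau/48>32\gamma.$$

*Step 2: constructing hard pairs.* Use $\tilde Q$ as the generator for both labels. Let $M$ be private for $t$ releases and learn $H$ from $n=n_t(H,\gamma)$ users. For each value of $F$ define

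$$P^\pm(x,y)=\frac{\tilde Q(x)}2\Big(b+\frac{|F(x)|\pm yF(x)}8\Big),\qquad b=1-\frac{\|F\|_{1,\tilde Q}}8\ge\frac78.$$

These are probability distributions. Their conditional densities with respect to $\tilde Q$ are at most $1+|F|/2$, whose $L^\alpha$ norm is at most $1+K^{1/r}/2\le K^{1/r}$. So both are realistic.

Every classifier $g$ has $\mathrm{err}_{P^\pm}(g)=\frac12\mp\frac1{16}\langle F,g\rangle_{\tilde Q}$. Success under $P^+$ requires $\langle F,g\rangle_{\tilde Q}\ge\max_h\langle F,h\rangle_{\tilde Q}-16\gamma$. Success under $P^-$ requires $\langle F,g\rangle_{\tilde Q}\le\min_h\langle F,h\rangle_{\tilde Q}+16\gamma$. These conditions are incompatible, so the two laws of the learner's input have total variation distance at least $1/3$.

Let $p^\pm$ be the densities of one user's output with respect to $\bar q$. Then $p^-\ge7/8$ and $p^+(z)-p^-(z)=\frac14\langle F,g_z\rangle_{\tilde Q}$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

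$$\frac29\le n\int\frac{(p^+-p^-)^2}{p^-}\,d\bar q\le\frac n{14}\int\langle F,g_z\rangle_{\tilde Q}^2\,d\bar q(z).$$

Averaging over $F$ and applying Lemma C.1 yields $n\ge\Gamma/\mathcal I(M)$. Every atom of $\tilde Q$ has mass at least $1/k$, and $k/K\le2C_1\Gamma\log(K\Gamma)$. Parts (a) and (b) of Theorem 5.3 now give the two claims. □

### C.3. Constructing the LDP learner

Let $C_2$ be a large absolute constant. Set $\Gamma=C_2\bar n^{t/(t-1)}\log(K\bar n)$ if $\alpha<\infty$, and $\Gamma=C_2\bar n$ otherwise. In the first case $K\Gamma\le C_2(K\bar n)^3$, and since $t\ge2$,

$$\frac{\Gamma^{1-1/t}}{(\log K\Gamma)^{1/t}}\ge\bar n\sqrt{\frac{C_2}{3+\log C_2}}.$$

In both cases, for large $C_2$ the conclusion of Lemma C.4 is false. So there is no $Q$ for which a random element of $\mathcal F_Q$ is $(1/\Gamma)$-spread.

Fix any generator $\hat P$ and let $Q=(\hat P_++\hat P_-)/2$. We work on the support of $Q$ and drop it from the subscripts. Every operator in the convex hull of $\{f\otimes f:f\in\mathcal F\}$ has norm greater than $1/\Gamma$. By the minimax theorem, there is a positive semidefinite operator $\Sigma$ on $L^2(Q)$ with trace $1$ such that $\langle f,\Sigma f\rangle\ge1/\Gamma$ for all $f\in\mathcal F$. If $\mathcal F$ is empty, take any such operator.

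Write $\Sigma=\sum_j\sigma_je_j\otimes e_j$ with orthonormal $e_j$, and let $\xi(x)=(\sqrt{\sigma_j}e_j(x))_j$. Then $\mathrm E_Q\|\xi\|^2=1$ and $\langle f,\Sigma f\rangle=\|\mathrm E_Q[f\xi]\|^2$. Every $f$ satisfies

$$\mathrm{gap}(f)\le\tau\max\big\{\|f\|_*,\ \sqrt\Gamma\,\|\mathrm E_Q[f\xi]\|\big\}.\tag{4}$$

Indeed, a counterexample rescaled to have gap $\tau$ would lie in $\mathcal F$ and have $\langle f,\Sigma f\rangle<1/\Gamma$.

Fix $h_0\in H$, and give pairs $(f,v)$ the norm $\max\{\|f\|_*,\sqrt\Gamma\|v\|\}$. By (4), for each $h\in H$ the functional $(f,\mathrm E_Q[f\xi])\mapsto\langle f,h-h_0\rangle$ has norm at most $\tau$ on the subspace where it is defined. Extend it to all pairs by the Hahn–Banach theorem. The part acting on $v$ is a vector $a_h$ such that

$$\|a_h\|\le\tau\sqrt\Gamma,\qquad\big|\langle f,h-h_0\rangle-\langle a_h,\mathrm E_Q[f\xi]\rangle\big|\le\tau\|f\|_*\quad\text{for all }f.\tag{5}$$

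Let $R=\sqrt K/\tau$ and $T=\{x:\|\xi(x)\|\le R\}$, and define $v(x,y)=y\,\xi(x)\mathbf 1_T(x)$.

Let $P$ be realistic, and let $L$ be the density of its feature marginal with respect to $Q$. Since $Q\ge\hat P_y/2$, we have $\|L\|_*\le2$. By (3) and Markov's inequality,

$$P(x\notin T)\le\|L\|_2\,Q(T^c)^{1/2}\le2\sqrt K/R=2\tau.$$

Apply (5) to $f(x)=\mathbf 1_T(x)\,(P(x,+)-P(x,-))/Q(x)$, which satisfies $|f|\le L$. Since $|h-h_0|\le2$,

$$\big|\mathrm E_P[y(h(x)-h_0(x))]-\langle a_h,\mathrm E_Pv\rangle\big|\le2\tau+4\tau=6\tau.$$

By Lemma C.2, $O(K\Gamma\log|H|/(\varepsilon\gamma)^2)$ users suffice to estimate every $\langle a_h,\mathrm E_Pv\rangle$ to within $\tau$ under $\varepsilon$-LDP. The classifier with the largest estimate maximizes $\mathrm E_P[yh(x)]$ to within $14\tau$. Its excess error is therefore at most $7\tau=O(\gamma)$. □

## D. Proof of Theorem 7.1

Let $\beta=\alpha-1\ge1$. We use the following form of the inequality of Rosenthal (1970).

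**Lemma D.1.** *Let $W=\sum_xU_x$ be a finite sum of independent nonnegative variables in $L^\alpha$, with $\mathrm EW=1$. Put $\zeta=(\sum_x\mathrm EU_x^\alpha)^{1/\beta}$. Then $\|W\|_\alpha\le(1+\zeta)^\beta$.*

*Proof.* With $W_{-x}=W-U_x$, we have $\mathrm EW^\alpha=\sum_x\mathrm E[U_x(U_x+W_{-x})^\beta]$. Minkowski's inequality with weights $U_x$, followed by independence, gives

$$\|W\|_\alpha^{1+1/\beta}\le\zeta+\Big(\sum_x\mathrm EU_x\,\mathrm EW_{-x}^\beta\Big)^{1/\beta}\le\zeta+\|W\|_\alpha.$$

Divide by $\|W\|_\alpha\ge1$. □

**Privacy.** Fix a realistic $P$, and write $\lambda_{x,y}=s_{x,y}^{1/t}\le1$. Sums over $x$ below range over the support of $\hat P_y$, which contains that of $P_y$.

Let $\Pi$ be the law of $t$ releases that contain only synthetic examples, and let $Z_{j,x,y}$ be the count of $(x,y)$ in release $j$. All moments in this part are under $\Pi$. Adding one to a $\mathrm{Poisson}(\lambda)$ count $Z$ multiplies its probability mass function by $Z/\lambda$. So under label $y$, the $t$ releases have density

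$$W_y=\sum_xP_y(x)\prod_{j=1}^t\Big(1-p+p\,\frac{Z_{j,x,y}}{\lambda_{x,y}}\Big)$$

with respect to $\Pi$. Since $W_{-y}\ge(1-p)^t$, the divergence that we must bound is

$$\frac1\beta\log\mathrm E[W_y^\alpha W_{-y}^{-\beta}]\le r\log\|W_y\|_\alpha-t\log(1-p).\tag{6}$$

Expanding the product,

$$W_y=\sum_{J\subseteq[t]}p^{|J|}(1-p)^{t-|J|}W_{y,J},\qquad W_{y,J}=\sum_xP_y(x)\prod_{j\in J}\frac{Z_{j,x,y}}{\lambda_{x,y}}.$$

Let $\kappa=\|1+\mathrm{Poisson}(1)\|_\beta$. If $Z\sim\mathrm{Poisson}(\lambda)$ with $\lambda\le1$, then

$$\mathrm E(Z/\lambda)^\alpha=\lambda^{-\beta}\,\mathrm E(Z+1)^\beta\le(\kappa/\lambda)^\beta.$$

Also $\lambda_{x,y}^{|J|}\ge s_{x,y}$. The summands $U_x$ of $W_{y,J}$ therefore satisfy

$$\sum_x\mathrm EU_x^\alpha\le\kappa^{\beta|J|}\sum_x\frac{P_y(x)^\alpha}{s_{x,y}^\beta}\le\kappa^{\beta|J|}\Big(1+K^{-\beta}\sum_x\frac{P_y(x)^\alpha}{\hat P_y(x)^\beta}\Big)\le2\kappa^{\beta|J|},$$

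where the last step is realism.

Set $A=(3\kappa)^\beta$. For $J\ne\emptyset$, Lemma D.1 gives $\|W_{y,J}\|_\alpha\le(1+2\kappa^{|J|})^\beta\le A^{|J|}$, and $W_{y,\emptyset}=1$. By the triangle inequality, $\|W_y\|_\alpha\le(1-p+pA)^t\le e^{tpA}$. Hence (6) is at most $2tpA+2tp\le\varepsilon$.

**Utility.** For each label, $\sum_xs_{x,y}\le\min\{N,K\}$. By concavity, $\sum_{x,y}\lambda_{x,y}\le2\Lambda_t$, which gives the bound on the output size.

Let $b_h=\sum_{x,y}\lambda_{x,y}\mathbf 1[h(x)\ne y]$, a quantity known to the learner. The number of mistakes that $h$ makes on the outputs of $n$ users is the sum of a $\mathrm{Poisson}(nb_h)$ variable and an independent $\mathrm{Binomial}(n,p\,\mathrm{err}_P(h))$ variable. Subtracting $nb_h$ and dividing by $np$ gives an unbiased estimate of $\mathrm{err}_P(h)$. By Bernstein's inequality, its error exceeds $\gamma/2$ with probability at most $2\exp(-cnp^2\gamma^2/\Lambda_t)$. Take a union bound over $H$, and return the classifier with the smallest estimate. □

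## E. Proofs of Theorems 7.2 and 7.3

**Lemma E.1.** *Let $H$ be as in Theorem 7.2, and let $\hat P_+=\hat P_-=Q$ be uniform. If $M$ learns $H$ from $n$ users, then*

$$n\ge\frac{cN\log|H|}{\gamma^2\,\mathcal I(M)}.$$

*Proof.* Draw $h$ uniformly from $H$. For both classes, $\mathrm E[h(x)h(x')]=\mathbf 1[x=x']$, so $h$ is $(1/N)$-spread under $Q$. Define

$$P^h(x,y)=\frac{1+4\gamma\,yh(x)}{2N}.$$

Its conditional densities with respect to $Q$ are at most $3$, so it is realistic. A classifier $g$ has excess error $2\gamma(1-\langle h,g\rangle_Q)$, so success requires $\langle h,g\rangle_Q\ge1/2$.

For fixed $g$, this event has probability at most $\pi$ over $h$. For parities we can take $\pi=4/N$, by Parseval's identity. For all classifiers we can take $\pi=e^{-N/8}$, by Hoeffding's inequality. In both cases $\pi\le1/8$ and $\log(1/\pi)\ge c\log|H|$.

Under $P^h$, one output has density $1+4\gamma\langle h,g_z\rangle_Q$ with respect to $\bar q$. Compare the joint law of $h$ and the $n$ outputs to the law in which the outputs are drawn from $\bar q^{\,n}$ independently of $h$. By $\mathrm{KL}\le\chi^2$ and Lemma C.1, the KL divergence between them is at most $8n\gamma^2\mathcal I(M)/N$. The success event has probability at least $2/3$ under the first law and at most $\pi$ under the second. By data processing,

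$$\frac{8n\gamma^2\mathcal I(M)}N\ge\frac23\log\frac1\pi-\log2\ge\frac13\log\frac1\pi.\qquad\square$$

**Lower bounds.** Theorem 7.2 follows from Lemma E.1 and Theorem 5.3(a) with $k=N$, because $N/\max\{1,N/K\}^{1/t}=\Lambda_t$. The lower bounds in Theorem 7.3 follow in the same way from parts (b) and (c), and from $\mathcal I\le e^\varepsilon$ for LDP mechanisms.

**Upper bounds for LDP and pure privacy.** Apply Lemma C.2 with $v(x,y)=y\,\mathbf e_x\in\mathbb R^N$, $a_h=(h(x))_x$ and tolerance $\gamma$. Here $R=1$, $R'=\sqrt N$ and $\langle a_h,\mathrm E_Pv\rangle=1-2\,\mathrm{err}_P(h)$. This bounds $n_{\mathrm{LDP}}$. With privacy parameter $\varepsilon/t$, any $t$ runs are jointly $\varepsilon$-LDP, which bounds $n_t$.

**Upper bound for one release.** Let $P^0(x,y)=\hat P_y(x)/2$ and $p=\varepsilon/(4K)$. Let $M_0$ output its input with probability $p$, and a sample from $P^0$ otherwise. This is double randomized response with the features and label replaced together. For realistic $P$ and either label, the output density with respect to $P^0$ lies in $[1-p,\,1-p+2Kp]$. The ratio of these endpoints is at most $1+\varepsilon$, so $M_0$ is purely private for one release.

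A classifier $h$ errs on an output with probability $p\,\mathrm{err}_P(h)+(1-p)\,\mathrm{err}_{P^0}(h)$, and the second term is known. By Hoeffding's inequality, $O(\log|H|/(p\gamma)^2)$ outputs suffice to learn $H$.

**Upper bound for approximate privacy.** Let $M$ run $M_0$ with probability $\rho=\sqrt\delta/t$, and output $\perp$ otherwise. The set of releases that run $M_0$ is independent of the example. It has two or more elements with probability at most $\binom t2\rho^2\le\delta$. Conditioned on any smaller set, the releases are purely private. So $M$ is $\delta$-approximately private for $t$ releases. By a Chernoff bound, $O(\log|H|/(\rho p^2\gamma^2))$ users supply enough outputs of $M_0$, which is the stated bound. □
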